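# The Price of an Unknown Design in Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression of a bounded response on a covariate in a separable Banach space, when the regression function is Lipschitz. For some distributions of the covariate (designs), an estimate that knows the design beats the logarithmic rates of the k-nearest neighbor estimate. We determine how much of this gain survives when the design is unknown. Consider all designs on $\mathcal C([0,1])$ which, once known, allow a root mean squared error $\psi(\ln n)$, where $\psi$ decreases regularly. With $n$ labeled and $N$ unlabeled observations, the minimax error over these designs is of exact order

$$\psi(\ln n)+\min\Big(1,\int_{\ln(n+N)}^\infty\psi(t)\,\mathrm dt\Big),$$

and for $N=0$ the k-nearest neighbor estimate attains it. For equal mixtures of two unknown bounded Lipschitz images of Brownian motion (viewed in $L^2$), the minimax mean squared error is $(\ln n)^{-1}$ in $\mathcal C([0,1])$ and $(\ln n)^{-2}$ in Hilbert space, against $(\ln n)^{-3}$ for known designs. Finally, for Sobolev embeddings with integrability exponent in $[1,2]$, the nearest neighbor rate $(\ln n)^{-2a}$ remains optimal over the designs whose own rate is $(\ln n)^{-2b}$, whenever $a\le b<a+1/2$.

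*Index Terms* — Functional regression, Nearest neighbor estimate, Minimax rates, Unlabeled data, Compact embedding.

*AMS Classification*: 62G08, 62C20.

## 1 Introduction

Let $(\mathbf X,Y)$ be a random pair in $\mathcal F\times[-1,1]$, where $(\mathcal F,\|.\|)$ is a separable Banach space. We assume that $r(\mathbf x)=\mathbb E[Y|\mathbf X=\mathbf x]$ belongs to the set $\mathcal L$ of 1-Lipschitz functions from $\mathcal F$ to $[-1,1]$. The data consist of $n$ independent copies of the pair, and possibly of $N$ further copies of $\mathbf X$ alone. The law of $\mathbf X$ is called the design, and an estimate $r_n$ is judged by its risk $\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2$.

The $k_n$-nearest neighbor ($k_n$-NN) estimate averages the responses of the $k_n$ observations closest to $\mathbf x$. Following Kulkarni and Posner [13], Biau, Cérou and Guyader [3] bounded its risk in terms of the distance from $\mathbf X$ to its nearest neighbor. For designs carried by a ball of a compactly embedded space, they obtained rates such as $(\ln n)^{-2a}$, and asked whether these are optimal.

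Two answers are available, and they point in opposite directions. Meister [16] showed that logarithmic rates of this type are minimax under entropy conditions, when the supremum runs over designs too (see Mas [15] for pointwise lower bounds). On the other hand, Liu [14] recently proved that, for known Gaussian designs in Hilbert space whose squared nearest neighbor distance is of order $(\ln n)^{-2a}$, the minimax risk is only $(\ln n)^{-2a-2}$. Related gains appear in Adcock, Griebel and Maier [1] and Bizeul and Klartag [4].

In practice the design is unknown, and there is no reason for it to be least favorable. The relevant question is therefore whether a single estimate can do as well, on each design, as one built for that design. For homogeneous doubling designs the $k_n$-NN estimate essentially does so (Kpotufe [12]). One could hope that some better method plays this role in infinite dimension.

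We show that no estimate does so uniformly over designs, and we compute the loss.

- In $\mathcal C([0,1])$, the nearest neighbor distance of *any* law $\mu$ is a minimax lower bound over a class of designs, each of which is essentially no harder than $\mu$ once it is known (Theorem 2.1).
- Over all designs on $\mathcal C([0,1])$ with known-design error $\psi(\ln n)$, for regular $\psi$, the price of ignorance is exactly one integration of $\psi$, and the $k_n$-NN estimate is optimal (Theorem 2.2).
- For mixtures of two bounded Lipschitz images of a Gaussian law with polynomially decaying eigenvalues, the risk is multiplied by $(\ln n)^2$ in $\mathcal C([0,1])$ and by $\ln n$ in Hilbert space (Theorem 2.3).
- A loss persists for smooth curves, namely for the Sobolev embeddings of [3] with exponent $1\le p\le2$ (Theorem 3.1).

The last three theorems give the exact order of the risk for every $N$.

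That learnability under each design need not imply learnability under an unknown one was discovered by Dudley, Kulkarni, Richardson and Zeitouni [8]. Gains from unlabeled data have since been established for specially chosen classes [7, 9], or when the regression function is tied to clusters or to a manifold [17, 18]. Here the class is the ordinary Lipschitz class, and no link between $r$ and the design is assumed. To my knowledge, the rates below are new.

## 2 Rates of convergence

### 2.1 Known and unknown designs

Throughout, $s=n+N$, and noninteger indices are rounded down. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the sample sizes or on the design within the class under study. They refer to all sufficiently large $n$, uniformly in $N\ge0$. We write $\|.\|_\nu$ for the norm of $L^2(\nu)$. We use without comment that a 1-Lipschitz function from a subset of $\mathcal F$ to $[-1,1]$ extends to an element of $\mathcal L$.

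**Definition 2.1** *For a set $\mathcal M$ of designs, let*

$$R_{n,N}(\mathcal M)=\inf_{r_n}\ \sup\ \mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2,$$

*where the supremum is over the laws of $(\mathbf X,Y)$ with design in $\mathcal M$ and $r\in\mathcal L$. The known-design error of $\nu$ is $\varepsilon_n(\nu)=R_{n,0}(\{\nu\})^{1/2}$.*

The sequence $\varepsilon_n(\nu)$ is nonincreasing and at most 1. Averaging an estimate over the unlabeled data shows that $R_{n,N}(\{\nu\})=\varepsilon_n^2(\nu)$ for all $N$.

Elements of $\mathcal L$ are 1-Lipschitz for the distance $\rho(\mathbf x,\mathbf x')=\min(\|\mathbf x-\mathbf x'\|,2)$. Define the nearest neighbor distance and the quantization error of $\nu$ by

$$d_p^2(\nu)=\mathbb E\min_{i\le p}\rho^2(\mathbf X,\mathbf X_i),\qquad q_K^2(\nu)=\inf_{|\mathcal A|\le K}\mathbb E\rho^2(\mathbf X,\mathcal A).$$

Inequality (2.3) of [3], whose proof applies unchanged to $\rho$, states that the $k_n$-NN estimate satisfies

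$$\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2\le\frac1{k_n}+d_{n/k_n}^2(\nu).\tag{2.1}$$

Let $\mathcal W$ be the quadratic Wasserstein distance for $\rho$, and let $\nu_p$ be the empirical measure of $p$ observations. The next lemma is standard (see [5]).

**Lemma 2.1** *One has $q_p\le d_p\le(\mathbb E\mathcal W^2(\nu,\nu_p))^{1/2}\le2q_{\sqrt p}+2p^{-1/8}$.*

**Proof of Lemma 2.1** The first two inequalities are immediate. For the third, take a set $\mathcal A$ of $K\le\sqrt p$ points, and push $\nu$ and $\nu_p$ to the nearest point of $\mathcal A$. Each move has expected squared cost $\mathbb E\rho^2(\mathbf X,\mathcal A)$. The expected total variation distance between the two images is at most $\frac12\sqrt{K/p}$, and $\rho^2\le4$. The triangle inequality concludes the proof. ■

### 2.2 Upper bounds

We first show that a design which is easy when known can be well quantized. The device of deleting one center comes from quantization theory (Graf, Luschgy and Pagès [10]).

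**Proposition 2.1** *For every design and every $K\ge4$,*

$$q_K\le6\sum_{l>K}\frac{\varepsilon_{l/4}}l+\Big(18\sum_{l>K}\frac{\varepsilon_{l/4}^2}l\Big)^{1/2}.$$

**Proof of Proposition 2.1** Let $\mathcal A=\{\mathbf a_1,\dots,\mathbf a_l\}$ consist of $l$ distinct points, and set

$$u=\rho(.,\mathcal A),\qquad g_i=\big(\rho(.,\mathcal A\setminus\{\mathbf a_i\})-\rho(.,\mathbf a_i)\big)_+.$$

Then $\rho(.,\mathcal A\setminus\{\mathbf a_i\})=u+g_i$, and the sets $\{g_i>0\}$ are disjoint. Hence the set $I$ of indices with $\nu(g_i>0)\le2/l$ has at least $l/2$ elements. Put $\gamma^2=\sum_{i\in I}\|g_i\|_\nu^2$.

For any signs $\omega_i$, the function $f_\omega=\frac12\sum_{i\in I}\omega_ig_i$ belongs to $\mathcal L$. Indeed, each $g_i/2$ does, and if $g_i(\mathbf x)>0$ and $g_j(\mathbf y)>0$ with $i\ne j$, then

$$g_i(\mathbf x)+g_j(\mathbf y)\le\rho(\mathbf x,\mathbf a_j)-\rho(\mathbf x,\mathbf a_i)+\rho(\mathbf y,\mathbf a_i)-\rho(\mathbf y,\mathbf a_j)\le2\rho(\mathbf x,\mathbf y).$$

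Take $Y=f_\omega(\mathbf X)$ with uniformly random signs. A sample of size $\lfloor l/4\rfloor$ misses $\{g_i>0\}$, $i\in I$, with probability at least $1/2$, and it then carries no information on $\omega_i$. Therefore $\varepsilon_{l/4}^2\ge\gamma^2/8$, and $\gamma\le3\varepsilon_{l/4}$.

Next, average $q_{l-1}^2\le\|u+g_i\|_\nu^2$ over $i\in I$. The Cauchy-Schwarz inequality gives

$$q_{l-1}^2\le\|u\|_\nu^2+\frac2l\big(2\gamma\|u\|_\nu+\gamma^2\big).$$

Optimizing over $\mathcal A$, we get $q_{l-1}^2\le(q_l+a_l)^2+b_l^2$, where $a_l=6\varepsilon_{l/4}/l$ and $b_l^2=18\varepsilon_{l/4}^2/l$. Downward induction, with the triangle inequality in $\mathbb R^2$, yields

$$q_K\le\sum_{K<l\le L}a_l+\Big(q_L^2+\sum_{K<l\le L}b_l^2\Big)^{1/2}.$$

By separability, $q_L\to0$ as $L\to\infty$. ■

To exploit unlabeled data we use a finite net, as in Benedek and Itai [2]. Set

$$D(\nu,\nu')=\sup_{f,g\in\mathcal L}\big|\,\|f-g\|_\nu-\|f-g\|_{\nu'}\big|,$$

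and note that $D\le2\mathcal W$. All selections below are made in a fixed countable subset of $\mathcal L$, dense for pointwise convergence, so that they can be taken measurable.

**Proposition 2.2** *Let $\hat\nu$ be an observed random probability measure, independent of $n$ labeled observations. There is an estimate such that, for every design $\nu$ and every $r\in\mathcal L$,*

$$\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2\lesssim\varepsilon_{\sqrt n}^2(\nu)+\mathbb ED^2(\nu,\hat\nu)+n^{-1/4}.$$

**Proof of Proposition 2.2** Let $j=\lfloor\sqrt n\rfloor$ and $\delta>4\varepsilon_j(\nu)$. Suppose that $f_1,\dots,f_J\in\mathcal L$ are more than $\delta$ apart in $L^2(\nu)$, and consider responses in $\{-1,1\}$ with regression function $f_i$. By Markov's inequality, some estimate based on $j$ observations falls within $\delta/2$ of the true $f_i$ with probability at least $3/4$, for every $i$. These $J$ events are disjoint. Given the covariates there are only $2^j$ response vectors, so the $J$ probabilities sum to at most $2^j$. Thus $J\le2^{j+1}$, and $\mathcal L$ has a $\delta$-net of at most $2^{j+1}$ points.

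Among the subsets of $\mathcal L$ of this size, choose $\mathcal S$ whose covering radius of $\mathcal L$ in $L^2(\hat\nu)$ is minimal up to $1/n$. Its covering radius in $L^2(\nu)$ is at most $4\varepsilon_j(\nu)+2D(\nu,\hat\nu)+1/n$. Let $r_n$ minimize the empirical squared error over $\mathcal S$. By Hoeffding's inequality, its risk given $\hat\nu$ exceeds $\min_{f\in\mathcal S}\|f-r\|_\nu^2$ by at most a constant times $\sqrt{j/n}$. ■

In particular, keep $\lfloor n/2\rfloor$ labeled observations, and let $\hat\nu$ be the empirical measure of all the other covariates. By Lemma 2.1, this single estimate satisfies, for every design,

$$\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2\lesssim\varepsilon_{\sqrt n/2}^2(\nu)+q_{\sqrt s/2}^2(\nu)+n^{-1/4}.\tag{2.2}$$

### 2.3 Lower bounds

Our lower bounds use a design made of two populations. Someone who knows the design can tell which population a new point belongs to, whereas the sample does not reveal it. From now on $S$ is a fair random sign, independent of everything else.

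**Lemma 2.2** *Suppose that $\mathcal F$ contains an isometric copy of $\mathbb R^I$, with the supremum or the Euclidean norm. Let $\mathbf U,\mathbf U_1,\dots,\mathbf U_s$ be i.i.d. in its unit ball, with nonnegative coordinates. Let $A$ be the event that $\mathbf U$ shares no nonzero coordinate with any $\mathbf U_i$. If $\mathcal M$ contains the law of $S\omega\mathbf U$ (coordinatewise product) for every $\omega\in\{-1,1\}^I$, then*

$$R_{n,N}(\mathcal M)\ge\tfrac14\,\mathbb E\big[\|\mathbf U\|^2\mathbf 1_A\big].$$

**Proof of Lemma 2.2** Draw $\omega$ uniformly, and take $\mathbf X=S\omega\mathbf U$ and $Y=r_\omega(\mathbf X)$, where

$$r_\omega(\mathbf x)=\tfrac12\big(\|(\omega\mathbf x)_+\|-\|(\omega\mathbf x)_-\|\big).$$

This function is 1-Lipschitz, and $r_\omega(\mathbf X)=S\|\mathbf U\|/2$. On $A$, reverse $S$ together with the coordinates of $\omega$ at which $\mathbf U$ is nonzero. This preserves the joint law, and changes neither $\mathbf X$ nor any observed covariate or response. However, it reverses $r_\omega(\mathbf X)$. The two corresponding squared errors have average at least $\|\mathbf U\|^2/4$. ■

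**Definition 2.2** *Let $\mathbf Z$ have law $\mu$ on a separable Banach space $\mathcal E$. We denote by $\mathcal I(\mu,\mathcal F)$ the set of laws of $T_S(\mathbf Z)$, where $T_+$ and $T_-$ are 1-Lipschitz maps from $\mathcal E$ to the closed unit ball of $\mathcal F$.*

**Theorem 2.1** *For every $\mu$, every $n\ge1$ and every $N\ge0$,*

$$R_{n,N}\big(\mathcal I(\mu,\mathcal C([0,1]))\big)\ge\frac{d_{2s}^2(\mu)}{200}.$$

*Moreover, for any $\mathcal F$, any $\nu\in\mathcal I(\mu,\mathcal F)$ and $p\ge4$,*

$$d_p^2(\nu)\le d_{p/4}^2(\mu)+4e^{-p/8},\qquad\varepsilon_p^2(\nu)\le\varepsilon_{p/4}^2(\mu)+e^{-p/8}.$$

**Proof of Theorem 2.1** For $v\in(0,1)$, consider the quantile

$$\Delta_v(\mathbf z)=\sup\{t\ge0:\mathbb P(\rho(\mathbf z,\mathbf Z)<t)\le v\},$$

as in [6]. It is at most 2, it is 1-Lipschitz in $\mathbf z$ for $\rho$, and $\mathbb P(\rho(\mathbf z,\mathbf Z)<\Delta_v(\mathbf z))\le v$. Let $(\mathbf z_i)$ be dense in $\mathcal E$, and set

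$$u(\mathbf z)=\Big(\tfrac15\big(\Delta_v(\mathbf z)-4\rho(\mathbf z,\mathbf z_i)\big)_+\Big)_{i\le I}.$$

This is a 1-Lipschitz map into the unit ball of $(\mathbb R^I,\|.\|_\infty)$, a space which embeds isometrically in $\mathcal C([0,1])$.

If $u(\mathbf z)$ and $u(\mathbf z')$ share a nonzero coordinate, then

$$4\rho(\mathbf z,\mathbf z')<\Delta_v(\mathbf z)+\Delta_v(\mathbf z')\le2\Delta_v(\mathbf z)+\rho(\mathbf z,\mathbf z'),$$

so that $\rho(\mathbf z,\mathbf z')<\Delta_v(\mathbf z)$. Lemma 2.2 thus applies to $\mathbf U=u(\mathbf Z)$, with $\mathbb P(A|\mathbf Z)\ge(1-v)^s$. As $I\to\infty$, $\|\mathbf U\|$ increases to $\Delta_v(\mathbf Z)/5$. Hence

$$100\,R_{n,N}\ge(1-v)^s\,\mathbb E\Delta_v^2(\mathbf Z).$$

Given $\mathbf Z$, the distance to the nearest of $2s$ points is distributed as $\Delta_V(\mathbf Z)$, where $V$ is the minimum of $2s$ independent uniform variables. Consequently,

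$$d_{2s}^2(\mu)=\int_0^12s(1-v)^{2s-1}\,\mathbb E\Delta_v^2(\mathbf Z)\,\mathrm dv\le200\,R_{n,N}.$$

For the second statement, at least $p/4$ of $p$ observations have the same sign $S$ as the new point, except with probability $e^{-p/8}$. This proves the bound on $d_p(\nu)$. If $\nu$ is known, fix maps $T_\pm$ representing it, and draw $(S,\mathbf Z)$ from its conditional law given each covariate, including the new one. Within each population we then face a regression problem with design $\mu$ and 1-Lipschitz regression function $r\circ T_\pm$. Apply a nearly minimax estimate for $\mu$, and average over the auxiliary draws. ■

Thus, whenever $d_{p^2}(\mu)\gtrsim d_p(\mu)>0$, as is the case for powers of $1/\ln p$, the bound (2.1) with $k_n=\lfloor\sqrt n\rfloor$ is of minimax order over $\mathcal I(\mu,\mathcal C([0,1]))$. This holds however small $\varepsilon_n(\mu)$ may be.

### 2.4 Exact rates

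We now classify designs by their difficulty when known.

**Definition 2.3** *For a nonincreasing $\psi:[1,\infty)\to(0,\infty)$, let $\mathcal M_\psi$ be the set of designs on $\mathcal F$ such that*

$$\varepsilon_j(\nu)\le\psi(\ln j)+2j^{-1/4}\quad\text{for all }j\ge3.$$

The last term leaves room for noise in small samples, and is asymptotically negligible for all $\psi$ considered below.

To check membership, note that if a subspace of $L^2(\nu)$ of dimension $K$ is within $\delta$ of every $f\in\mathcal L$, then the orthogonal series estimate gives

$$\varepsilon_j^2(\nu)\le\delta^2+K/j.\tag{2.3}$$

Suppose in particular that $\mathbf X=T_S(\xi)$ for some random element $\xi$. If a space $V$ of functions of $\xi$ is within $L^2$ distance $\delta$ of all the $f\circ T_\pm$, then (2.3) holds with $K=2\dim V$. To see this, use the conditional expectations given $\mathbf X$ of $h(\xi)\mathbf 1_{[S=\pm1]}$, $h\in V$. We obtain the following criterion.

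> **(C)** The law of $T_S(\xi)$ belongs to $\mathcal M_\psi$ if, for each $j\ge3$, some space of dimension at most $\sqrt j$ is within $\psi(\ln j)$ of all the $f\circ T_\pm$, $f\in\mathcal L$.

We need two more lemmas. The first is the weighted Hermite approximation of [1], with weights as in [14].

**Lemma 2.3** *Let $\xi$ be standard Gaussian in $\mathbb R^\ell$, let $w_1,\dots,w_\ell,t>0$, and let $V$ be spanned by the Hermite polynomials $H_\alpha$ with $\sum_iw_i\alpha_i<t$. If $F$ is a Lipschitz map from $\mathbb R^\ell$ to a Hilbert space, then its Hermite projection $F_V$ satisfies*

$$\mathbb E\|F(\xi)-F_V(\xi)\|^2\le\frac1t\sum_iw_i\,\mathbb E\|\partial_iF(\xi)\|^2.$$

*Let $\beta_1,\beta_2>0$, and let $w(x)=x^{\beta_1}$ on $(0,1]$ and $w(x)=x^{\beta_2}$ on $[1,\infty)$. If $w_i=w(i/t)$, then $\ln\dim V\le C_0t$, where $C_0$ depends only on $\beta_1$ and $\beta_2$.*

**Proof of Lemma 2.3** If $F_\alpha$ are the normalized Hermite coefficients, then $\mathbb E\|\partial_iF\|^2=\sum_\alpha\alpha_i\|F_\alpha\|^2$, which gives the first claim. Next, $\dim V\le e^t\prod_i(1-e^{-w_i})^{-1}$. Since $w$ increases, we may take $C_0=1-\int_0^\infty\ln(1-e^{-w(x)})\,\mathrm dx$. ■

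**Lemma 2.4** *Let $n\ge2$ and $0<\delta\le2$. Let $\nu$ be uniform on $2n$ points of norm at most $\psi(2\ln n)$, at mutual distances at least $\delta$. Then $\nu\in\mathcal M_\psi$ and $\varepsilon_n^2(\nu)\ge\delta^2/8$.*

**Proof of Lemma 2.4** Apply (2.3) to the constants if $j\le n^2$, and to all of $L^2(\nu)$ otherwise. For the lower bound, give the points independent random values $\pm\delta/2$. The new point is unobserved with probability at least $1/2$. ■

We can now state the main result.

**Theorem 2.2** *Suppose that $t\psi(t)$ is nonincreasing and that $t^\beta\psi(t)$ is nondecreasing for some $\beta\ge1$. Set $\Psi(t)=\int_t^\infty\psi(x)\,\mathrm dx\in(0,\infty]$. If $\mathcal F=\mathcal C([0,1])$, then*

$$R_{n,N}(\mathcal M_\psi)\asymp\psi^2(\ln n)+\min\big(1,\Psi^2(\ln(n+N))\big).$$

*The upper bound holds in every separable Banach space. For $N=0$ it is attained by the $k_n$-NN estimate with $k_n=\lfloor\sqrt n\rfloor$.*

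**Proof of Theorem 2.2** For $\lambda\ge1$ we have $\psi(\lambda t)\ge\lambda^{-\beta}\psi(t)$ and $\Psi(\lambda t)\ge\lambda^{1-\beta}\Psi(t)$. Hence constant factors in the arguments do not matter, and negative powers of $n$ are negligible against $\psi(\ln n)$. Also, $\Psi(t)\ge t\psi(2t)\gtrsim\psi(t)$.

*Upper bound.* We may assume that $\Psi$ is finite. For $\nu\in\mathcal M_\psi$ and large $K$, Proposition 2.1 gives

$$q_K(\nu)\lesssim\Psi(\ln K)+\sqrt{\psi(\ln K)\Psi(\ln K)}\lesssim\Psi(\ln K).$$

The upper bound follows from (2.2). The claim about the $k_n$-NN estimate follows from (2.1) and Lemma 2.1.

*Lower bound.* Lemma 2.4, applied to $2n$ disjoint bumps of height $\min(1,\psi(2\ln n))$, gives the term $\psi^2(\ln n)$. For the other term, let $\mu$ be the law of

$$\mathbf Z=\kappa\,(\psi(i)\xi_i)_{i\le\ell}$$

in $\mathbb R^\ell$ with the norm $\sum_i|z_i|$, where $\xi$ is standard Gaussian.

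We claim that $\mathcal I(\mu,\mathcal F)\subset\mathcal M_\psi$ for some $\kappa>0$ independent of $\ell$. Indeed, $F(\xi)=f(T_\pm(\mathbf Z))$ satisfies $|\partial_iF|\le\kappa\psi(i)$. Lemma 2.3 with $\beta_1=2\beta$, $\beta_2=1/2$ and $t\ge1$ bounds the squared approximation error by

$$\frac{\kappa^2\psi^2(t)}t\Big(t+\sum_{i>t}(t/i)^{3/2}\Big)\lesssim\kappa^2\psi^2(t).$$

Take $t=\ln j/(2C_0)$ when this is at least 1. For the finitely many other $j$, approximate by constants ($w_i=t=1$), with squared error at most $\kappa^2\sum_i\psi^2(i)\lesssim\kappa^2$. Criterion (C) then holds for small $\kappa$.

It remains to bound $d_{2s}(\mu)$ from below. Let $m=\lceil2^{\beta+3}\ln(4s)\rceil$. Choose $\ell\ge2m$ so that

$$B:=\sum_{m<i\le\ell}\psi(i)\ge\tfrac12\min(1,\Psi(m+1)).$$

Note that $B\ge2^{-\beta}m\psi(m)$. For an independent copy $\xi'$, the events $|\xi_i-\xi_i'|\ge1/2$ are independent and have probability at least $1/2$. Since $\sum_{m<i\le\ell}\psi^2(i)\le B\psi(m)$, Hoeffding's inequality gives

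$$\mathbb P\big(\|\mathbf Z-\mathbf Z'\|<\kappa B/8\big)\le\exp\Big(-\frac B{8\psi(m)}\Big)\le\frac1{4s}.$$

By the union bound, $d_{2s}(\mu)\gtrsim\min(1,\Psi(\ln s))$, and Theorem 2.1 concludes the proof. ■

**Example 2.1** *Take $\mathcal F=\mathcal C([0,1])$ and $\psi(t)=t^{-b}$ with $b>1$. Every design in the class allows the risk $(\ln n)^{-2b}$, but*

$$R_{n,N}(\mathcal M_\psi)\asymp(\ln n)^{-2b}+(\ln(n+N))^{-2b+2}.$$

*Polynomially many unlabeled curves do not improve the order of the $k_n$-NN risk. The known-design rate is recovered exactly when $\ln(n+N)\gtrsim(\ln n)^{b/(b-1)}$. For $b=1$, the minimax risk stays bounded away from zero, whatever $N$.*

Our next result shows that the price also depends on the ambient space. We use a localized version of the tensor map of [14]. Let $\Phi$ be the standard normal distribution function.

**Lemma 2.5** *For integers $Q\ge3$ and $\ell\ge1$, there is a $Q$-Lipschitz map $v$ from $\mathbb R^\ell$ to the unit sphere of a Euclidean space, with nonnegative coordinates, such that:*

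*(i) if $\xi,\xi'$ are independent standard Gaussian, then $v(\xi)$ and $v(\xi')$ share a nonzero coordinate with probability at most $(3/Q)^\ell$;*

*(ii) the range of $v$ has a $1/32$-net consisting of at most $(52Q\sqrt\ell)^\ell$ unit vectors.*

**Proof of Lemma 2.5** Let $\gamma:[0,\pi Q/2]\to\mathbb R^{Q+1}$ join the successive basis vectors along quarter circles, at unit speed. The map $\tau\mapsto\gamma(\tau_1)\otimes\dots\otimes\gamma(\tau_\ell)$ has orthonormal partial derivatives almost everywhere, so it is 1-Lipschitz. Define $v$ by taking $\tau_i=\pi Q\Phi(\xi_i)/2$. A common nonzero coordinate requires $\tau_i$ and $\tau_i'$ to lie on equal or adjacent arcs for every $i$, which proves (i). For (ii), use a grid of mesh $1/(32\sqrt\ell)$ in $\tau$. ■

**Theorem 2.3** *Let $\mu$ be a centered Gaussian law on a separable Hilbert space, with covariance eigenvalues $\sigma_i^2\asymp i^{-2a-1}$, $a>0$. Write $\mathcal I=\mathcal I(\mu,\mathcal F)$. Then*

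$$R_{n,N}(\mathcal I)\asymp(\ln n)^{-2a-2}+\begin{cases}(\ln(n+N))^{-2a}&\text{if }\mathcal F=\mathcal C([0,1]),\\(\ln(n+N))^{-2a-1}&\text{if }\mathcal F=L^2([0,1]).\end{cases}$$

*In both cases, $\sup_{\nu\in\mathcal I}\varepsilon_n^2(\nu)\asymp(\ln n)^{-2a-2}$.*

The last assertion is essentially due to Liu [14], who also finds the exponent $2a+1$ in a different problem, with known design and Hilbert-valued responses.

**Proof of Theorem 2.3** Write $\mathbf Z=\sum_i\sigma_i\xi_i\mathbf e_i$, with $(\mathbf e_i)$ orthonormal. Let $F(\xi)$ be a 1-Lipschitz function of $\mathbf Z$. If $F$ is real, then $\sum_i\sigma_i^{-2}|\partial_iF|^2\le1$. If it is Hilbert-valued, then $\|\partial_iF\|\le\sigma_i$. Apply Lemma 2.3 with $\beta_1=2a+1$ and $\beta_2=a$ to finite truncations of the series, and pass to the limit. For $t\ge1$ we obtain a space $V$, with $\ln\dim V\le C_0t$, such that

$$\mathbb E\|F-F_V\|^2\lesssim\begin{cases}t^{-2a-2}&\text{for real }F,\\t^{-2a-1}&\text{for Hilbert-valued }F.\end{cases}\tag{2.4}$$

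By (C), $\mathcal I\subset\mathcal M_\psi$ with $\psi$ a multiple of $t^{-a-1}$. This bounds $\varepsilon_n$ from above, and Theorem 2.2 gives the upper bound in $\mathcal C([0,1])$.

*Lower bounds.* A standard Gaussian vector of $\mathbb R^m$ lies in a given ball of radius $c\sqrt m$ with probability at most $(c\sqrt e)^m$. Hence all balls of radius $c'm^{-a}$ have $\mu$-measure at most $2^{-m}$, for some $c'>0$. It follows that $d_K(\mu)\ge q_K(\mu)\gtrsim(\ln K)^{-a}$. Theorem 2.1 then gives the term $(\ln s)^{-2a}$ in $\mathcal C([0,1])$.

Let $\nu_0$ be the law of the projection of $\mathbf Z$ on the unit ball. It coincides with $\mu$ on the open ball, which has positive measure, so $q_K(\nu_0)\gtrsim(\ln K)^{-a}$ as well. Apply Proposition 2.1 with $K=4n$, and split the sums at $l=n^\Lambda$, $\Lambda\ge2$. With a constant independent of $\Lambda$,

$$(\ln n)^{-a}\lesssim\Lambda\,\varepsilon_n(\nu_0)\ln n+(\Lambda\ln n)^{-a}.$$

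A large fixed $\Lambda$ gives $\varepsilon_n(\nu_0)\gtrsim(\ln n)^{-a-1}$. Since separable Hilbert spaces embed isometrically in both ambient spaces, this yields the term $(\ln n)^{-2a-2}$ in both cases.

In $L^2([0,1])$, use Lemma 2.5 with $Q=6$ and $\ell=\lceil\log_2(2s)\rceil$. Set $\mathbf U=\eta\,v(\xi_1,\dots,\xi_\ell)$, where $6\eta=\min(1,\sigma_1,\dots,\sigma_\ell)$. This is a 1-Lipschitz function of $\mathbf Z$, and $\mathbb P(A)\ge1/2$ in Lemma 2.2. Hence $R_{n,N}(\mathcal I)\ge\eta^2/8\gtrsim(\ln s)^{-2a-1}$.

*Upper bound in $L^2([0,1])$.* Reserve $\lfloor n/2\rfloor$ labeled observations for Proposition 2.2. From the other covariates form two samples of size $p=\lfloor s/4\rfloor$. It suffices to construct $\hat\nu$ with $\mathbb ED^2(\nu,\hat\nu)\lesssim(\ln p)^{-2a-1}$.

By (2.4), there are known orthonormal functions $h_1,\dots,h_K$, $K\le p^{1/8}$, and unknown vectors $\mathbf x_{\pm,i}$ with $\sum_i\|\mathbf x_{\pm,i}\|^2\le1$, such that

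$$\mathbb E\Big\|\mathbf X-\sum_ih_i(\xi)\mathbf x_{S,i}\Big\|^2\le\delta^2,\qquad\delta^2\asymp(\ln p)^{-2a-1}.$$

Let $\Sigma=\mathbb E[\mathbf X\otimes\mathbf X]$, and let $\hat\Sigma$ be its empirical version on the first sample. Let $P$ project on $2K$ leading eigenvectors of $\hat\Sigma$. Comparing $P$ with the projection on the span of the $\mathbf x_{\pm,i}$, we find

$$\zeta^2:=\mathbb E\big[\|\mathbf X-P\mathbf X\|^2\,\big|\,P\big]\le\delta^2+2\sqrt{2K}\,\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}.$$

Thus $\mathbb E\zeta^2\le\delta^2+2\sqrt{2K/p}\lesssim\delta^2$.

The array $(P\mathbf x_{\pm,i})$ lies in a known Euclidean ball of radius $\sqrt2$ and dimension $4K^2$. Take a $1/p$-net of this ball, and associate with each of its points $\mathbf y$ the law of $\sum_ih_i(\xi)\mathbf y_{S,i}$. This gives $J$ candidate laws, with $\ln J\lesssim K^2\ln p$. One of them, $\nu_*$, satisfies $D(\nu,\nu_*)\le2(\zeta+\delta+1/p)$.

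We select a candidate by the minimum distance method of Yatracos [19]. For each pair of candidates, fix $(f,g)$ attaining their distance $D$ up to $1/p$. Let $D'\le D$ be defined as $D$, but with these $(f,g)$ only. Let $\nu_p$ be the empirical measure of the second sample, and let $\hat\nu$ be a candidate minimizing $D'(.,\nu_p)$. Then

$$D(\nu,\hat\nu)\le D(\nu,\nu_*)+2D'(\nu_*,\nu_p)+\frac1p\le3D(\nu,\nu_*)+2D'(\nu,\nu_p)+\frac1p.$$

Finally, $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$, so Hoeffding's inequality gives $\mathbb E[D'(\nu,\nu_p)^2]\lesssim\sqrt{\ln J/p}\lesssim\delta^2$. ■

**Example 2.2 (Brownian motion)** *Wiener measure on $L^2([0,1])$ corresponds to $a=1/2$. For $N=0$, the minimax risk over $\mathcal I$ is of order $(\ln n)^{-1}$ in $\mathcal C([0,1])$, where the $k_n$-NN estimate attains it, and $(\ln n)^{-2}$ in $L^2([0,1])$. It drops to $(\ln n)^{-3}$ if the design is revealed.*

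## 3 Compact embeddings

The least favorable designs of Section 2 use a number of directions that grows at least like a power of $s$, so the corresponding curves may be very rough. We now return to the framework of [3], where the design is carried by the closure $\mathcal B$ in $\mathcal F$ of a known ball of a compactly embedded space $\mathcal G$.

For $\mathbf y\in\mathbb R^M$, write $|\mathbf y|_p=(M^{-1}\sum_i|y_i|^p)^{1/p}$. We impose two assumptions, with constants $a>0$ and $C_1\ge1$.

*A1* For every $K$, the set $\mathcal B$ is covered by $K$ balls of $\mathcal F$ of radius $C_1(\ln(K+1))^{-a}$.

*A2* For every $M$, there is a linear map $\iota:\mathbb R^M\to\mathcal F$ with $\iota([-1,1]^M)\subset\mathcal B$ and

$$C_1^{-1}M^{-a}|\mathbf y|_1\le\|\iota\mathbf y\|\le C_1M^{-a}|\mathbf y|_2.$$

**Example 3.1 (Sobolev spaces)** *Take $\mathcal G=W^{s_1,p}$ and $\mathcal F=W^{s_2,p}$ on a smooth bounded domain of $\mathbb R^d$, with integers $s_1>s_2\ge0$ and $1\le p\le2$. Then A1 holds with $a=(s_1-s_2)/d$ ([3], Example 3.2). For A2, let $\iota\mathbf y=\sum_iy_i\varphi_i$, where the $\varphi_i=ch^{s_1}\varphi((.-x_i)/h)$ are smooth bumps with disjoint supports and $h\asymp M^{-1/d}$. Then $\|\iota\mathbf y\|_{\mathcal G}\asymp c|\mathbf y|_p$ and $\|\iota\mathbf y\|_{\mathcal F}\asymp cM^{-a}|\mathbf y|_p$, so a small $c$ is suitable.*

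**Theorem 3.1** *Suppose that A1 and A2 hold, and let $a\le b<a+1/2$. Let $\mathcal M$ be the set of designs carried by $\mathcal B$ that belong to $\mathcal M_\psi$ for $\psi(t)=t^{-b}$. Then*

$$R_{n,N}(\mathcal M)\asymp(\ln n)^{-2b}+(\ln(n+N))^{-2a}.$$

*For $N=0$ this order is attained by the $k_n$-NN estimate with $k_n=\lfloor\sqrt n\rfloor$.*

**Proof of Theorem 3.1** By A1, $q_K\lesssim(\ln K)^{-a}$. The upper bounds follow from (2.2), (2.1) and Lemma 2.1.

For the lower bounds, note that if $\mathbf V$ is uniform on $[-1,1]^M$, then for every $\mathbf y$,

$$\mathbb P(|\mathbf V-\mathbf y|_1\le1/8)\le\frac{(M/8)^M}{M!}\le e^{-M}.\tag{3.1}$$

For $M=\lceil\ln(2n)\rceil$, the cube therefore contains $2n$ points at mutual $|.|_1$-distances at least $1/8$. Since $b\ge a$, a suitable contraction of their images under $\iota$ satisfies the assumptions of Lemma 2.4 with $\delta\asymp(\ln n)^{-b}$. This gives the first term. For the second, we compress the map of Lemma 2.5 into about $\ln s$ dimensions by random matrices.

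*Step 1: a random design.* Fix $\theta>0$ so small that

$$5\theta+(1+\theta)(2b-1)_+\le2a,\tag{3.2}$$

which is possible because $2b-1<2a$. Set

$$m=\ln s,\qquad Q=\lceil3m^\theta\rceil,\qquad\ell=\Big\lceil\frac{2m}{\theta\ln m}\Big\rceil.$$

Let $v$ and its net $\mathcal Z$ be given by Lemma 2.5. Then $(3/Q)^\ell\le s^{-2}$ and $\ln|\mathcal Z|\lesssim m$, and $\ell\le m$ for large $s$. Take $M=\lceil\Lambda m\rceil$, with a constant $\Lambda\ge4$ so large that $|\mathcal Z|e^{-M}\le s^{-2}$ and $C_1M^{-a}\le m^{-a}$.

Let $G_+$ and $G_-$ be independent standard Gaussian matrices with $M$ rows, and let $\chi=2\Phi-1$ act coordinatewise. This map is 1-Lipschitz and sends a standard Gaussian vector to a uniform point of the cube. Given $G=(G_+,G_-)$, let $\nu_G$ be the law of

$$\mathbf X=T_S(\xi),\qquad T_\pm=\iota\circ\chi\circ G_\pm\circ v,$$

where $\xi$ is standard Gaussian in $\mathbb R^\ell$. By A2, $\nu_G$ is carried by $\mathcal B$.

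*Step 2: $\nu_G\in\mathcal M$ with probability tending to one.* For $f\in\mathcal L$, the function $F=f\circ T_\pm$ satisfies almost everywhere

$$\|\nabla F(\xi)\|\le C_1M^{-a-1/2}\,\|G_\pm v'(\xi)\|_{\mathrm{op}},$$

where $v'$ is the Jacobian of $v$. This Jacobian has norm at most $Q$ and rank at most $\ell\le M$. The usual bound on the norm of a Gaussian matrix thus gives $\mathbb E\|G_\pm v'(\xi)\|_{\mathrm{op}}^2\lesssim Q^2M$. By Markov's inequality, with probability tending to one over $G$,

$$\mathbb E_\xi\|\nabla F(\xi)\|^2\le m^{-2a+4\theta}\quad\text{for all }f\in\mathcal L\text{ and both signs}.$$

Fix such a $G$. By Lemma 2.3 with $w_i=1$, polynomials of degree less than $L$ approximate $F$ with squared error at most $m^{-2a+4\theta}/L$. They form a space of dimension at most $\min((\ell+1)^L,L^\ell)$. We check (C) for large $s$, writing $t=\ln j$.

- If $t\le m^{a/b}$, constants suffice, since $\|\mathbf X\|\le m^{-a}\le t^{-b}$.
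- If $m^{a/b}<t\le m^{1+\theta}$, take $L=\lfloor t/(2\ln(\ell+1))\rfloor\ge tm^{-\theta}$. The squared error is at most $m^{-2a+5\theta}/t$, which is at most $t^{-2b}$ by (3.2).
- If $t>m^{1+\theta}$, take $L=\lfloor e^{t/(2\ell)}\rfloor$. Since $t/\ell\ge t^{\theta/(1+\theta)}$, we have $L\ge t^{2b}$, and the squared error is again at most $t^{-2b}$.

In all three cases the dimension is at most $\sqrt j$.

*Step 3: a Lipschitz function separates the populations.* Let $g(\mathbf y)$ be the $|.|_1$-distance from $\mathbf y$ to the finite set $\chi(G_-\mathcal Z)$. Set

$$r_G(\iota\mathbf y)=\lambda\min\big(1,(16g(\mathbf y)-1)_+\big),\qquad\lambda=\frac{M^{-a}}{16C_1}.$$

By A2, this extends to an element of $\mathcal L$. In the rest of the proof, probabilities include the draw of $G$.

If $S=1$, then $\iota^{-1}\mathbf X$ is uniform on the cube and independent of $G_-$. By (3.1), $g(\iota^{-1}\mathbf X)\ge1/8$ except with probability $|\mathcal Z|e^{-M}\le s^{-2}$.

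If $S=-1$, choose $z\in\mathcal Z$ within $1/32$ of $v(\xi)$. Then $g(\iota^{-1}\mathbf X)\le|G_-(v(\xi)-z)|_1$. Gaussian concentration shows that this is at most $1/16$, except with probability $e^{-M/2}\le s^{-2}$.

Therefore, with probability tending to one, the identity $r_G(\mathbf X)=\lambda\mathbf 1_{[S=1]}$ holds at the new point and at all $s$ observed points simultaneously.

*Step 4: the sample does not reveal the population.* Condition on the latent variables $\xi,\xi^{(1)},\dots,\xi^{(s)}$. With probability at least $1-1/s$, $v(\xi)$ shares no nonzero coordinate with any $v(\xi^{(i)})$. The new point then involves only columns of $G_\pm$ that no observation uses. Whatever its sign $S$, it is distributed as $\iota\mathbf V$, independently of the observed covariates and their signs $S_i$.

Hence any estimate fed with the responses $\lambda\mathbf 1_{[S_i=1]}$ misses $\lambda\mathbf 1_{[S=1]}$ by at least $\lambda/2$, with probability at least $(1-1/s)/2$. By Steps 2 and 3, for the true responses $Y_i=r_G(\mathbf X_i)$,

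$$\mathbb E\Big[\mathbf 1_{[\nu_G\in\mathcal M]}\big(r_n(\mathbf X)-r_G(\mathbf X)\big)^2\Big]\ge\frac{\lambda^2}4\Big(\frac12-o(1)\Big).$$

Since $\lambda\asymp(\ln s)^{-a}$, the proof is complete. ■

In Example 3.1, the rate $(\ln n)^{-2(s_1-s_2)/d}$ of [3] is thus optimal in a strong sense. It cannot be improved even if one is given polynomially many unlabeled curves and is promised that the design, if revealed, would allow a risk smaller by a factor $(\ln n)^c$, for any fixed $c\in(0,1)$.

Two cases remain open. Theorem 3.1 does not give the exact rate for $b\ge a+1/2$, where Theorem 2.3 suggests a price of order $\ln n$ in Hilbert space. Nor does it cover Sobolev embeddings with $p>2$, or Hölder and Besov balls under the supremum norm.
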